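\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Scalar Poincar\'e Implies Log-Determinant and Rank Poincar\'e}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Garg, Kathuria and Srivastava showed that a Poincar\'e inequality for a reversible Markov semigroup extends to matrix-valued functions. Under the same hypothesis, we prove a log-determinant inequality for the increments of a complex matrix-valued function over any fixed time, with optimal dimension-free constants. Its small amplitude limit is their theorem. Its large amplitude limit is a Poincar\'e inequality for the rank, with an optimal extra factor of $2$. It also gives a Poincar\'e inequality for the $p$th power of the Schatten $p$-(quasi)norm, $0<p<2$, with factor $2^{1-p/2}$. With factor $11$, we obtain one for every nondecreasing concave function of the squared singular values that vanishes at zero.
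\end{abstract}

\section{Introduction}
A standard way to control the global fluctuations of a function is to compare them with its increments along a Markov process. For a stationary reversible process $(X_t)_{t\ge0}$ on $\Omega$ with law $\mu$, self-adjoint generator $\LL$ and Dirichlet form $\EE$, the simplest such comparison is the Poincar\'e inequality $\var_\mu(h)\le\alpha\EE(h,h)$. Since $\E|h(X_0)-h(X_t)|^2=2\langle h,(I-e^{t\LL})h\rangle$, the spectral theorem turns it into
\begin{equation}\label{eqn:gap}
2\lambda\,\var_\mu(h)\le \E|h(X)-h(Y)|^2\qquad\text{for all bounded measurable }h:\Omega\to\R,
\end{equation}
where $(X,Y)=(X_0,X_t)$ and $\lambda=1-e^{-t/\alpha}$. The same inequality holds when $(X,Y)$ is one step of a stationary reversible Markov chain with spectral gap $\lambda$.

Matrix versions of the Poincar\'e inequality were used by Aoun, Banna and Youssef \cite{ABY} to prove concentration in the operator norm. Garg, Kathuria and Srivastava \cite{GKS} then showed that the scalar inequality always implies the matrix one, in the L\"owner order and with the same constant. This was found independently in \cite[Proposition 2.4]{HT}, where it is credited to van Handel. Later work has extended the conclusion from second moments to Schatten $p$-norms with $p\ge2$: see Huang and Tropp \cite{HT} and, for quantum Markov semigroups, Junge and Wang \cite{JW} and Gao, Junge, Xu and Zhang \cite{GJXZ}. Arhancet \cite{Arh} obtains $L_p$ inequalities assuming in addition a reverse Riesz estimate. For Markov chains and a fixed $p<2$, one can combine the extrapolation method for nonlinear spectral gaps \cite{Mat,Naor} with Ricard's H\"older estimates for noncommutative Mazur maps \cite{Ric15,Ric18}; the resulting constants are inherited from those estimates and depend on $p$.

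In this note we treat the whole range of costs between the squared Hilbert--Schmidt norm and the rank, with absolute constants. For $A\in\C^{m\times n}$ write $|A|=(A^*A)^{1/2}$ and $\|A\|_p^p=\tr|A|^p$, so that $\|\cdot\|_2$ is the Hilbert--Schmidt norm. Throughout, $X'$ is an independent copy of $X$. The local and global increments of a function $f$ on $\Omega$ are
$$\Delta:=f(X)-f(Y),\qquad \Delta':=f(X)-f(X').$$
Expectations of nonnegative quantities are allowed to be infinite.

\begin{theorem}\label{thm:main}
Let $X$ and $Y$ both have law $\mu$, and suppose that \eqref{eqn:gap} holds with $\lambda>0$. Then for all $m,n$ and every measurable $f:\Omega\to\C^{m\times n}$,
\begin{equation}\label{eqn:logdet}
\lambda\,\E\log\det\big(I+2|\Delta'|^2\big)\le 2\,\E\log\det\big(I+|\Delta|^2\big).
\end{equation}
Moreover, for every nondecreasing concave $\varphi:[0,\infty)\to[0,\infty)$ with $\varphi(0)=0$,
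\begin{equation}\label{eqn:concave}
\lambda\,\E\tr\varphi\big(|\Delta'|^2\big)\le 11\,\E\tr\varphi\big(|\Delta|^2\big).
\end{equation}
\end{theorem}

The theorem of \cite{GKS} is a limiting case of \eqref{eqn:logdet}, with no loss in the constant. Indeed, let $f$ be centered with entries in the domain of $\LL$, and let $v\in\C^n$. Apply \eqref{eqn:logdet} to $\varepsilon fv$ and $(X_0,X_t)$, divide by $\varepsilon^2t$, and let first $\varepsilon$ and then $t$ tend to zero. This gives $v^*\E[f^*f]v\le\alpha\, v^*\E[f^*(-\LL f)]v$. Other amplitudes give the following.

\begin{corollary}\label{cor:rank}
Under the assumptions of Theorem \ref{thm:main},
\begin{align}
\lambda\,\E\|\Delta'\|_p^p&\le 2^{1-p/2}\,\E\|\Delta\|_p^p\qquad(0<p\le2),\label{eqn:schatten}\\
\lambda\,\E\rank\Delta'&\le 2\,\E\rank\Delta.\label{eqn:rank}
\end{align}
\end{corollary}

We are not aware of an earlier statement of \eqref{eqn:logdet}, \eqref{eqn:concave} or \eqref{eqn:rank}, or of a form of \eqref{eqn:schatten} that is uniform as $p\to0$. The new information concerns Markov chains, jump processes and positive times. For a smooth function of a diffusion, the limit $t\to0$ sees only the quadratic energy.

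We show in Section \ref{sec:opt} that the constants in \eqref{eqn:logdet} and \eqref{eqn:rank} are optimal, and that, up to constant factors, \eqref{eqn:concave} covers every nondecreasing cost for which such an inequality holds for scalars. We do not determine the best constant in \eqref{eqn:concave}, or in \eqref{eqn:schatten} for $0<p<2$. For the trace norm it lies between $4/\pi$ and $\sqrt2$.

Here are two consequences. First, by \eqref{eqn:rank}, an embedding of a regular graph with normalized spectral gap $\lambda$ into complex matrices of any size, with the metric $\rank(A-B)$, has distortion at least $\lambda/2$ times the average distance in the graph. For bounded degree expanders on $N$ vertices this is of order $\log N$. Second, the Poincar\'e inequality tolerates low rank errors of arbitrary magnitude. By the Eckart--Young theorem,
$$\tr\min(|A|^2,r)=\min_B\big\{r\rank B+\|A-B\|_2^2\big\}.$$
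Suppose that $\Delta$ is always within Hilbert--Schmidt distance $\varepsilon>0$ of a matrix of rank at most $k$, where $k\ge1$. Taking $\varphi(x)=\min(x,\varepsilon^2/k)$ in \eqref{eqn:concave} gives a random matrix $B$ with $\E\rank B\le22k/\lambda$ and $\E\|\Delta'-B\|_2^2\le22\varepsilon^2/\lambda$.

The argument of \cite{GKS} applies to costs that are squared Hilbert space distances, and always gives the factor $1$, so it cannot prove \eqref{eqn:rank} directly. We instead lift $f$ to the cone of positive definite matrices, where congruences preserve our costs. We choose a congruence under which a suitable nonlinear function of the lift has mean zero, and apply \eqref{eqn:gap} to the entries of that function. Linearizing at a barycenter is a known device for maps into nonpositively curved spaces \cite{Wang,IN}, and the choice of congruence is similar to Tyler's scatter estimator \cite{Tyler}. The work lies in the matrix inequalities that compare the costs with their linearizations. Section \ref{sec:pd} treats positive definite functions, and Section \ref{sec:proof} deduces Theorem \ref{thm:main} and Corollary \ref{cor:rank}.

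\section{Positive Definite Case}\label{sec:pd}
For positive definite $N\times N$ matrices $P$ and $Q$, let $e^{\delta_1},\dots,e^{\delta_N}$ be the eigenvalues of $P^{-1/2}QP^{-1/2}$, and put
$$L(P,Q):=\sum_j\log\cosh\delta_j,\qquad S(P,Q):=\sum_j\log\cosh\frac{\delta_j}2,\qquad T(P,Q):=\sum_j\tanh^2\frac{\delta_j}4.$$
Exchanging $P$ and $Q$ changes the signs of the $\delta_j$. Replacing $(P,Q)$ by $(GPG^*,GQG^*)$, with $G$ invertible, leaves them unchanged. Reducing to $P=I$ in this way, one checks that
\begin{equation}\label{eqn:dets}
L(P,Q)=\log\frac{|\det(P+\ii Q)|^2}{2^N\det P\det Q},\qquad S(P,Q)=\log\frac{\det(P+Q)}{2^N\sqrt{\det P\det Q}}.
\end{equation}
Thus $S$ is the S-divergence studied by Sra \cite{Sra}.

\begin{proposition}\label{prop:pd}
Let $(X,Y)$ be as in Theorem \ref{thm:main}. Let $F$ be a measurable function from $\Omega$ to the positive definite $N\times N$ matrices, with $F$ and $F^{-1}$ bounded. Then
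\begin{align}
\lambda\,\E L\big(F(X),F(X')\big)&\le4\,\E S\big(F(X),F(Y)\big),\label{eqn:LS}\\
\lambda\,\E T\big(F(X),F(X')\big)&\le4\,\E T\big(F(X),F(Y)\big).\label{eqn:TT}
\end{align}
\end{proposition}

The two inequalities will be linearized by the functions
$$\xi_1(z):=\sgn(z)\sqrt{\log\cosh z},\qquad \xi_2(z):=\tanh(z/2).$$
Both are odd, strictly increasing, and concave on $[0,\infty)$. For $\xi_1$, differentiating twice shows that concavity amounts to $2\log\cosh z\le\sinh^2z$, which is the inequality $\log(1+x)\le x$. The derivative of either function is therefore even and nonincreasing in $|z|$, so its integral over an interval of given length is largest when the interval is centered at zero. That is,
\begin{equation}\label{eqn:xi}
|\xi(a)-\xi(b)|\le2\,\xi\big(|a-b|/2\big)\qquad(a,b\in\R,\ \xi\in\{\xi_1,\xi_2\}).
\end{equation}
We first choose the congruence.

\begin{lemma}\label{lem:center}
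Let $F$ be as in Proposition \ref{prop:pd} and let $\xi\in\{\xi_1,\xi_2\}$. There is an invertible matrix $G$ such that $\E_\mu\,\xi(\log(GFG^*))=0$.
\end{lemma}
\begin{proof}
The function $\Theta(z)=\int_0^z\xi$ is nonnegative and tends to infinity as $|z|\to\infty$. Consider the continuous function
$$J(G)=\E_\mu\tr\Theta\big(\log(GFG^*)\big),\qquad G\in GL_N(\C).$$
If $K^{-1}I\preceq F\preceq KI$, the ordered eigenvalues of $GFG^*$ are within a factor $K$ of those of $GG^*$. Hence $G$ and $G^{-1}$ are bounded on each sublevel set of $J$, and $J$ has a minimizer $G$. Put $\tilde F=GFG^*$. Recall that for a $C^1$ function $g$, the derivative of $A\mapsto\tr g(A)$ in the direction $B$ is $\tr[g'(A)B]$. For every Hermitian $H$ we get
$$0=\frac{d}{d\varepsilon}\Big|_{\varepsilon=0}J(e^{\varepsilon H}G)=\E_\mu\tr\big[\xi(\log\tilde F)\tilde F^{-1}(H\tilde F+\tilde FH)\big]=2\tr\big[H\,\E_\mu\xi(\log\tilde F)\big].$$
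Differentiation under the expectation is justified because $\tilde F$ and $\tilde F^{-1}$ are bounded.
\end{proof}

In the next three proofs, $(u_j)$ and $(v_k)$ are orthonormal eigenbases of $P$ and $Q$, with eigenvalues $(p_j)$ and $(q_k)$, and $w_{jk}=|u_j^*v_k|^2$. The matrix $(w_{jk})$ is doubly stochastic, and
$$\tr[g(P)h(Q)]=\sum_{j,k}w_{jk}\,g(p_j)h(q_k)$$
for all functions $g,h$.

\begin{lemma}\label{lem:local}
For positive definite $P$ and $Q$, we have $\|\xi_1(\log P)-\xi_1(\log Q)\|_2^2\le4S(P,Q)$.
\end{lemma}
\begin{proof}
By \eqref{eqn:xi}, the left side is
\begin{equation}\label{eqn:localsum}
\sum_{j,k}w_{jk}\big(\xi_1(\log p_j)-\xi_1(\log q_k)\big)^2\le4\sum_{j,k}w_{jk}\log\frac{p_j+q_k}{2\sqrt{p_jq_k}}.
\end{equation}
The Golden--Thompson inequality states that $\tr e^{A+B}\le\tr[e^Ae^B]$ for Hermitian $A,B$ (see \cite[Chapter IX]{Bhatia}). Combining it with $\log x=\int_0^\infty(e^{-s}-e^{-sx})\,ds/s$, we obtain
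\begin{align*}
\log\det(P+Q)&=\int_0^\infty\big(Ne^{-s}-\tr e^{-s(P+Q)}\big)\frac{ds}s\\
&\ge\int_0^\infty\sum_{j,k}w_{jk}\big(e^{-s}-e^{-s(p_j+q_k)}\big)\frac{ds}s=\sum_{j,k}w_{jk}\log(p_j+q_k).
\end{align*}
Since $(w_{jk})$ is doubly stochastic, $\sum_{j,k}w_{jk}\log(2\sqrt{p_jq_k})=\log(2^N\sqrt{\det P\det Q})$. By \eqref{eqn:dets}, the right side of \eqref{eqn:localsum} is thus at most $4S(P,Q)$.
\end{proof}

Next we bound the cost between two independent points by their costs from the identity. A triangle inequality would lose a factor $2$ at small amplitudes. The following lemma uses independence to avoid this loss.

\begin{lemma}\label{lem:global}
Let $P$ and $Q$ be independent and identically distributed positive definite matrices, with $P$ and $P^{-1}$ bounded. Then $\E L(P,Q)\le2\,\E\|\xi_1(\log P)\|_2^2$.
\end{lemma}
\begin{proof}
Let
$$M=\sqrt2\,(I+P^2)^{-1/2}(P+\ii Q)(I+Q^2)^{-1/2}.$$
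We have $\|\xi_1(\log P)\|_2^2=\log\det(I+P^2)-\log(2^N\det P)$, and likewise for $Q$. So \eqref{eqn:dets} gives
$$L(P,Q)-\|\xi_1(\log P)\|_2^2-\|\xi_1(\log Q)\|_2^2=\log\det(M^*M)\le\|M\|_2^2-N,$$
where we applied $\log x\le x-1$ to the eigenvalues of $M^*M$. Put $\tau(x)=(x^2-1)/(x^2+1)$. Then
\begin{align*}
\|M\|_2^2=\sum_{j,k}|u_j^*Mv_k|^2&=\sum_{j,k}w_{jk}\frac{2(p_j^2+q_k^2)}{(1+p_j^2)(1+q_k^2)}\\
&=\sum_{j,k}w_{jk}\big(1-\tau(p_j)\tau(q_k)\big)=N-\tr[\tau(P)\tau(Q)].
\end{align*}
By independence, $\E\|M\|_2^2-N=-\|\E\tau(P)\|_2^2\le0$.
\end{proof}

For the bounded cost $T$, both comparisons follow by counting eigenvalues.

\begin{lemma}\label{lem:count}
For positive definite $P$ and $Q$,
$$\tfrac14\|\xi_2(\log P)-\xi_2(\log Q)\|_2^2\le T(P,Q)\le\|\xi_2(\log P)\|_2^2+\|\xi_2(\log Q)\|_2^2.$$
\end{lemma}
\begin{proof}
Write $c(P)=\xi_2(\log P)=I-2(I+P)^{-1}$. For $s>0$, let $\kappa(s)=\#\{j:\delta_j>s\}$ and $\theta(s)=\tanh^2(s/4)$. Then
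$$\int_0^\infty\kappa(s)\theta'(s)\,ds=\sum_{\delta_j>0}\theta(\delta_j)=:T_+.$$

The positive part of $P^{-1/2}QP^{-1/2}-e^sI$ has rank $\kappa(s)$. Hence $Q\preceq e^sP+R$ for some $R\succeq0$ of rank $\kappa(s)$. The map $c$ preserves the L\"owner order, so
$$c(Q)-c(P)\preceq\big[c(e^sP+R)-c(e^sP)\big]+\big[c(e^sP)-c(P)\big].$$
The first bracket has rank at most $\kappa(s)$, by the resolvent identity. The second is at most $2\tanh(s/4)I$, by \eqref{eqn:xi}. Therefore at most $\kappa(s)$ eigenvalues of $\frac12(c(Q)-c(P))$ exceed $\tanh(s/4)$. All eigenvalues of this matrix lie in $(-1,1)$, so integration against $\theta'(s)\,ds$ shows that the squares of the positive ones sum to at most $T_+$. Adding the same estimate with $P$ and $Q$ exchanged proves the first inequality.

For the second, let $x$ be orthogonal to all $v_k$ with $q_k>e^{s/2}$ and to all $u_j$ with $p_j<e^{-s/2}$. Then $x^*Qx\le e^{s/2}x^*x\le e^sx^*Px$. By the min-max principle,
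$$\kappa(s)\le\#\{k:2\log q_k>s\}+\#\{j:-2\log p_j>s\}.$$
Integrating against $\theta'(s)\,ds$ gives
$$T_+\le\sum_{q_k>1}\xi_2(\log q_k)^2+\sum_{p_j<1}\xi_2(\log p_j)^2.$$
Again we add the estimate with $P$ and $Q$ exchanged.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:pd}]
Fix $\xi\in\{\xi_1,\xi_2\}$. Since $L$, $S$ and $T$ are invariant under congruence, Lemma \ref{lem:center} allows us to assume that $\E_\mu\xi(\log F)=0$. Apply \eqref{eqn:gap} to the real and imaginary parts of each entry of $\xi(\log F)$ and sum:
$$2\lambda\,\E\|\xi(\log F(X))\|_2^2\le\E\|\xi(\log F(X))-\xi(\log F(Y))\|_2^2.$$
For $\xi=\xi_1$, bound the left side from below by Lemma \ref{lem:global} and the right side from above by Lemma \ref{lem:local}. This proves \eqref{eqn:LS}. For $\xi=\xi_2$, the two inequalities of Lemma \ref{lem:count} prove \eqref{eqn:TT}.
\end{proof}

\begin{remark}
Since $\cosh\delta\ge\cosh^2(\delta/2)$, we have $L\ge2S$. So \eqref{eqn:LS} gives a Poincar\'e inequality for $S$ with factor $2$. The quantum Jensen--Shannon divergence of two density matrices can be written as $\mathrm{JS}(\rho,\sigma)=\int_0^\infty S(\rho+rI,\sigma+rI)\,dr$; see \cite{Vir}. Hence every measurable function $\rho$ from $\Omega$ to density matrices satisfies
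$$\lambda\,\E\,\mathrm{JS}\big(\rho(X),\rho(X')\big)\le2\,\E\,\mathrm{JS}\big(\rho(X),\rho(Y)\big).$$
\end{remark}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}
We apply Proposition \ref{prop:pd} with $N=m+n$ to the following lift. For $A\in\C^{m\times n}$ and $x\ge0$, let
$$U_A:=\begin{pmatrix}I_m&2A\\0&I_n\end{pmatrix},\qquad P_A:=U_AU_A^*,\qquad \omega(x):=\frac{\sqrt{1+4x}-1}{\sqrt{1+4x}+1}=\frac{4x}{(1+\sqrt{1+4x})^2}.$$

\begin{lemma}\label{lem:lift}
For $A,B\in\C^{m\times n}$,
\begin{align*}
L(P_A,P_B)&=2\log\det\big(I+2|A-B|^2\big),\\
S(P_A,P_B)&=\log\det\big(I+|A-B|^2\big),\\
T(P_A,P_B)&=2\tr\omega\big(|A-B|^2/4\big).
\end{align*}
\end{lemma}
\begin{proof}
Since $U_AU_B=U_{A+B}$, congruence by $U_{-A}$ takes $(P_A,P_B)$ to $(I,P_{B-A})$. By the singular value decomposition, $P_{B-A}$ is unitarily equivalent to the direct sum of an identity matrix and one block
$$\begin{pmatrix}1+4s^2&2s\\2s&1\end{pmatrix}$$
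for each nonzero singular value $s$ of $B-A$. This block has determinant $1$ and trace $2+4s^2$, so its eigenvalues are $e^{\pm\delta}$ with $\cosh\delta=1+2s^2$. It follows that
$$\cosh\frac\delta2=\sqrt{1+s^2},\qquad\tanh^2\frac\delta4=\frac{\cosh(\delta/2)-1}{\cosh(\delta/2)+1}=\omega(s^2/4).$$
Summing over the blocks gives the three identities.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Suppose first that $f$ is bounded. Then $F=P_f$ and its inverse are bounded, and by Lemma \ref{lem:lift}, inequality \eqref{eqn:LS} is exactly \eqref{eqn:logdet}. Similarly, for $r>0$, inequality \eqref{eqn:TT} with $F=P_{2f/\sqrt r}$ reads
$$\lambda\,\E\tr\omega\big(|\Delta'|^2/r\big)\le4\,\E\tr\omega\big(|\Delta|^2/r\big).$$
The function $\omega(x)$ is increasing, $\omega(x)/x$ is decreasing, and both are at most $1$. Thus
$$\omega(1)\min(x,1)\le\omega(x)\le\min(x,1).$$
Since $4/\omega(1)=(1+\sqrt5)^2<11$, we obtain
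\begin{equation}\label{eqn:min}
\lambda\,\E\tr\min\big(|\Delta'|^2,r\big)\le11\,\E\tr\min\big(|\Delta|^2,r\big).
\end{equation}

Now let $f$ be any measurable function, and put $f_R=f\cdot\mathbf 1\{\|f\|_2\le R\}$. Applying \eqref{eqn:min} to $f_R$ and letting $R\to\infty$ proves \eqref{eqn:min} for $f$, by bounded convergence. Every $\varphi$ as in the theorem has the form
$$\varphi(x)=a\mathbf 1\{x>0\}+bx+\int_{(0,\infty)}\min(x,r)\,d\nu(r),$$
where $a=\varphi(0+)\ge0$, $b=\lim_{x\to\infty}\varphi(x)/x\ge0$, and $\nu=-\varphi''$ is a positive measure. The functions $\mathbf 1\{x>0\}$ and $x$ are the increasing limits of $\min(x,r)/r$ as $r\downarrow0$ and of $\min(x,r)$ as $r\uparrow\infty$. So \eqref{eqn:concave} follows from \eqref{eqn:min} by monotone convergence and Tonelli's theorem.

It remains to prove \eqref{eqn:logdet} for unbounded $f$. We may assume that its right side is finite. Then \eqref{eqn:concave} with $\varphi(x)=\log(1+x)$ shows that $\E\log(1+\|\Delta'\|_2^2)<\infty$. Fixing a suitable value of $X'$ by Fubini's theorem, we deduce that $\E_\mu\log(1+\|f\|_2)<\infty$. Dominated convergence now lets us pass from $f_R$ to $f$ on both sides of \eqref{eqn:logdet}.
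\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rank}]
Apply \eqref{eqn:logdet} to $f/\sqrt r$:
\begin{equation}\label{eqn:scaled}
\lambda\,\E\log\det\big(I+2|\Delta'|^2/r\big)\le2\,\E\log\det\big(I+|\Delta|^2/r\big).
\end{equation}
For $0<p<2$, a change of variables gives $\int_0^\infty\log(1+x/r)\,r^{p/2-1}dr=c_px^{p/2}$ with $0<c_p<\infty$. Integrating \eqref{eqn:scaled} against $r^{p/2-1}dr$ therefore proves \eqref{eqn:schatten}. For $p=2$, multiply \eqref{eqn:scaled} by $r$ and use monotone convergence as $r\to\infty$.

If $f$ is bounded, dividing \eqref{eqn:scaled} by $\log(1/r)$ and letting $r\to0$ gives \eqref{eqn:rank}, by bounded convergence. Since all ranks are at most $n$, the general case follows by applying this to $f_R$ and letting $R\to\infty$.
\end{proof}

\section{Optimality}\label{sec:opt}
Our main example is the random reflection walk on the orthogonal group $O(d)$, $d\ge2$, whose mixing was analyzed by Porod \cite{Porod}. For a unit vector $u\in\R^d$, write $R_u=I-2uu^T$. We need only the spectral gap, for which we give a short proof.

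\begin{lemma}\label{lem:reflect}
Let $X$ be Haar distributed on $O(d)$, and let $Y=R_uX$, where $u$ is an independent uniform unit vector. Then \eqref{eqn:gap} holds with $\lambda=2/d$.
\end{lemma}
\begin{proof}
The law of $R_u$ is invariant under conjugation. By Schur's lemma and the Peter--Weyl theorem, the transition operator is diagonalized by the matrix coefficients of the irreducible unitary representations $\sigma$, with eigenvalues $\beta_\sigma=\tr\sigma(R_{e_1})/\dim\sigma$. We must show that $\beta_\sigma\le1-2/d$ when $\sigma$ is nontrivial. Put
$$K=\sum_{j=1}^d\tfrac12\big(I-\sigma(R_{e_j})\big),\qquad\text{so that}\qquad\tr K=\tfrac d2(1-\beta_\sigma)\dim\sigma.$$
The claim is that $\tr K\ge\dim\sigma$. As a sum of commuting projections, $K$ has nonnegative integer eigenvalues. Also $(-1)^K=\sigma(-I)=\pm I$, so these eigenvalues all have the same parity. If they are odd, we are done. If they are even, it suffices to show that $W=\ker K$ has dimension at most $\frac12\dim\sigma$.

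Choose a unit vector $v$ with $\arccos(v_j)/\pi$ irrational for all $j$, and $g\in O(d)$ with $ge_1=v$. Let $\mathcal G$ be the closed group generated by $R_v,R_{e_1},\dots,R_{e_d}$. It fixes every vector of $W\cap\sigma(g)W$. Each $R_vR_{e_j}$ is a rotation of infinite order in the plane spanned by $v$ and $e_j$. Hence the Lie algebra of $\mathcal G$ contains $vx^T-xv^T$ for $x=e_1,\dots,e_d$, and thus for all $x\in\R^d$. These matrices generate $\mathfrak{so}(d)$, and $\mathcal G$ contains a reflection, so $\mathcal G=O(d)$. Since $\sigma$ is nontrivial and irreducible, $W\cap\sigma(g)W=\{0\}$, which gives the required bound on $\dim W$.
\end{proof}

\begin{proposition}\label{prop:opt}
Consider inequalities required to hold for all $(X,Y)$, $\lambda$ and $f$ as in Theorem \ref{thm:main}.
\begin{enumerate}
\item[(i)] The constant $2$ in \eqref{eqn:rank} is optimal. The constant in \eqref{eqn:schatten} cannot be smaller than $\frac2\pi\int_0^\pi\sin^p\theta\,d\theta$.
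\item[(ii)] For $a,b>0$, the inequality $\lambda\,\E\log\det(I+a|\Delta'|^2)\le b\,\E\log\det(I+|\Delta|^2)$ holds if and only if $b\ge\max(a,2)$.
\item[(iii)] Let $\varphi:[0,\infty)\to[0,\infty)$ be nondecreasing with $\varphi(0)=0$. If \eqref{eqn:concave} holds with some constant $C$ in place of $11$, even just for scalar $f$, then $\varphi$ is within constant factors of a nondecreasing concave function.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) Take $f(x)=x$ in Lemma \ref{lem:reflect}. Then $\Delta$ has a single nonzero singular value, equal to $2$, while $\Delta'$ has the singular values of $I-O$ for a Haar orthogonal matrix $O$. As $d\to\infty$, the mean empirical eigenvalue distribution of $O$ converges weakly to the uniform measure on the unit circle \cite{DS}. Consequently
$$\frac1d\,\E\rank\Delta'\to1,\qquad\frac1d\,\E\|\Delta'\|_p^p\to\frac{2^p}\pi\int_0^\pi\sin^p\theta\,d\theta.$$
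Both claims follow, since $\lambda=2/d$.

(ii) The large amplitude limit of the inequality is \eqref{eqn:rank} with constant $b$, so $b\ge2$ by (i). The small amplitude limit, with $Y$ independent of $X$ and $\lambda=1$, gives $b\ge a$. The converse follows from \eqref{eqn:logdet} and $\log(1+ax)\le\max(1,a/2)\log(1+2x)$.

(iii) Let $X$ be uniform on $\{\pm1\}^k$, and obtain $Y$ by flipping a uniformly chosen coordinate, so that $\lambda=2/k$. For $x>0$ take $f(z)=\frac12\sqrt x\sum_jz_j$. Then $|\Delta|^2=x$, $\E|\Delta'|^2=kx/2$ and $\E|\Delta'|^4\le3(kx/2)^2$. By the Paley--Zygmund inequality, $|\Delta'|^2\ge kx/4$ with probability at least $1/12$. Hence $\varphi(kx/4)\le6Ck\,\varphi(x)$. Choosing $k=\lceil4y/x\rceil$ gives $\varphi(y)\le24C(1+y/x)\varphi(x)$ for all $x,y>0$. The function $\tilde\varphi(y)=\inf_{x>0}(1+y/x)\varphi(x)$ for $y>0$, with $\tilde\varphi(0)=0$, is nondecreasing and concave, and satisfies $\tilde\varphi/2\le\varphi\le24C\tilde\varphi$.
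\end{proof}

\begin{remark}
Although \eqref{eqn:rank} makes sense over any field, it fails over $\F_2$ with any dimension-free constant. Let $X$ be uniform in $\F_2^{d\times d}$, and let $Y=X+uv^T$ with $u,v$ independent and uniform in $\F_2^d$. The character indexed by a matrix $B$ has eigenvalue $\E(-1)^{u^TBv}=2^{-\rank B}$, so $\lambda=1/2$. Here $\rank(X-Y)\le1$. On the other hand, the kernel of $X-X'$ has fewer than two elements on average, so $\E\rank(X-X')>d-1$ by Jensen's inequality. Applying \eqref{eqn:rank} to complex matrix-valued functions of this chain shows that every embedding of the rank metric on $\F_2^{d\times d}$ into the rank metric on complex matrices, of any size, has distortion at least $(d-1)/4$.
\end{remark}

\end{document}
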